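# An Exponential Lower Bound for Multiplicative Learning in Inventory Competition

Claude

*Autonomous unpublished manuscript*

Suppose that competing firms lose fixed proportions of their unmet demand to one another and revise their stocks using only their own sales. Zeinalzadeh, Alptekinoğlu and Arslan showed that two such revision rules, one additive and one multiplicative, converge to the Nash equilibrium with probability one. We show that for the multiplicative rule this cannot be strengthened to a polynomial bound on the learning time. We construct games with $N+1$ firms, nearly perfect substitution and inverse-polynomial critical ratios, together with initial stocks, that have the following property. For every nonincreasing step-size sequence allowed by their theorem and all large $N$ in our family, with high probability, some firm can gain a fixed amount by deviating in each of the first $e^{N/100}$ periods. Meanwhile all stocks stay in a fixed interval away from zero. In the same games and from the same stocks, the additive rule with steps $t^{-2/3}$ reaches an approximate equilibrium in polynomially many periods.

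*Key words:* inventory competition, learning, lower bound, travelling wave

## 1. Introduction

This paper asks how long competing firms may need to approach equilibrium when they learn from their own sales.

Equilibria of inventory competition were studied by Parlar (1988), Lippman and McCardle (1997) and Netessine and Rudi (2003), among others. Zeinalzadeh, Alptekinoğlu and Arslan (henceforth ZAA) proved almost sure convergence to equilibrium, without a rate, for two rules. The first is additive stochastic gradient ascent. Rates for rules of this kind are known for one firm (Huh and Rusmevichientong 2009) and for strongly monotone newsvendor games (Jordan et al. 2023). The second, on which ZAA concentrate, is the multiplicative rule of Burnetas and Smith (2000). One proof covers both rules. We show that their learning times can nevertheless differ exponentially.

The closest lower bounds we know concern finite games. Cai et al. (2024) and Lazarsfeld et al. (2026) show that optimistic multiplicative weights can be arbitrarily slow in zero-sum games. Anagnostides et al. (2026) prove an exponential lower bound for multiplicative weights, and for follow the regularized leader more generally, in potential games. In those examples, multiplicative updates are slow because some weight comes extremely close to zero. In ours, every stock stays between two positive constants, so the two rules differ only by a bounded factor in the step size. The best response map is also a contraction. The delay is caused by a wave of adjustments that circles a ring of firms with almost no loss. To our knowledge, no superpolynomial lower bound for either rule was known beyond those caused by slowly accumulating step sizes.

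Two ideas from other fields guided the construction. Henkin and Polterovich (1991) studied travelling waves for a lattice analogue of the Burgers equation, which is a formal limit of our dynamics. Horikawa and Kitajima (2009) studied exponentially long transients in bistable rings of neurons. We use no result from either paper.

Our notation is as follows: $I\{\cdot\}$ is an indicator; $x^+:=\max(x,0)$; $\|\cdot\|$ is the Euclidean norm; and the *oscillation* of a function on an interval is its supremum minus its infimum there.

## 2. Model

We recall the model of ZAA and define a family of games within it.

### 2.1. One-Shot Inventory Competition on a Ring

Firm $i$ stocks $y_i\ge0$ and receives a random first-choice demand $d_i\ge 0$. Demands may be correlated. A fixed proportion $\alpha_{i,j}$ of firm $j$'s unmet first-choice demand switches to firm $i$, where $\sum_i\alpha_{i,j}\le1$. Total demand and expected profit are
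$$\bar d_i:=d_i+\sum_j\alpha_{i,j}(d_j-y_j)^+,\qquad g_i(y):=(r_i-c_i)y_i-(r_i-q_i)E[(y_i-\bar d_i)^+].$$
Here $r_i>c_i>q_i\ge0$ are the unit revenue, cost and salvage value. The critical ratio is $\gamma_i:=(r_i-c_i)/(r_i-q_i)$. We measure disequilibrium by
$$\operatorname{Gap}(y):=\max_i\ \sup_{y_i'\ge0}\ \big(g_i(y_i',y_{-i})-g_i(y)\big).$$

Let $N=5n$ with $n$ odd. Let $\epsilon>0$ be a sufficiently small absolute constant, and put
$$S:=1+\epsilon,\qquad \lambda:=\epsilon/8,\qquad p:=N^{-15},\qquad p_\star:=N^{-11}.$$
The game $\Gamma_N(0)$ has $N$ *ring firms*, indexed modulo $N$, and one *outside firm* $\star$.

**Substitution.** All unmet first-choice demand of ring firm $i-1$ goes to firm $i$. That of firm $\star$ goes to ring firm $\iota:=3n+1$.

**Prices.** The critical ratios are $\gamma_i=p/2$ on the ring and $\gamma_\star=p_\star$. Every firm has $q_i=0$, $r_i=1/\gamma_i$ and $c_i=r_i-1$, so all unit margins equal one.

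**Demand.** Draw three independent random variables:

- $U$ is uniform on $[\epsilon/4,\epsilon/2]$.
- $Z$ has density $\lambda$ on $[S-1/(2\lambda),S]$ and density $1/8$ on $[S,S+4]$.
- $J$ equals each ring firm with probability $p$, equals $\star$ with probability $p_\star$, and is empty otherwise.

Each ring firm has demand $10$ and firm $\star$ has demand $1+\epsilon/8$, with the following exceptions. If $J=\star$, then $d_\star=1/2$. If $J$ is the ring firm $i$, then
$$d_i=U-\tfrac{\epsilon}{8}I\{i=\iota\},\qquad d_{i-1}=(Z-U)^+.$$

For $0<\eta<1$, the game $\Gamma_N(\eta)$ is obtained by lowering each nonzero $\alpha_{i,j}$ to $1-\eta$ and replacing each $d_i$ by $|d_i+\eta W_i|$. The $W_i$ are standard normal and independent of each other and of $d$.

**Proposition 1.** *For $0<\eta<1$, the game $\Gamma_N(\eta)$ satisfies Assumptions 1 and 2 of ZAA and has a unique equilibrium.*

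*Proof.* Those assumptions require the parameter restrictions above and a continuous, strictly increasing joint distribution function. Here demand has a strictly positive density on $\mathbb R_+^{N+1}$, and every column of $\alpha$ sums to $1-\eta<1$. These two properties also imply uniqueness (Netessine and Rudi 2003; ZAA, Proposition 2). ∎

### 2.2. Repeated Inventory Competition

The game is played in periods $t=1,2,\dots$ with independent, identically distributed demand vectors and no carryover. A firm's sales reveal whether it had stock left over, that is, they reveal
$$I_{i,t}:=I\{\bar d_{i,t}<y_{i,t}\}.$$
We use the initial stocks
$$(y_{1,1},\dots,y_{N,1})=(1,\epsilon,1,\epsilon,\dots,1,\epsilon,\sqrt\epsilon),\qquad y_{\star,1}=1.\tag{1}$$

## 3. Slow Learning in Repeated Inventory Competition

The two rules of ZAA, numbered (10) and (11) there, are
$$y_{i,t+1}=\big(y_{i,t}+a_t(\gamma_i-I_{i,t})\big)^+,\tag{A}$$
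$$y_{i,t+1}=y_{i,t}+a_t\,y_{i,t}(\gamma_i-I_{i,t}).\tag{M}$$

We first explain informally why they behave differently. Let
$$\psi(x):=x\ \text{ for }x\ge0,\qquad \psi(x):=x/\epsilon\ \text{ for }x<0.$$
After a change of time, the mean motion on the ring is $\dot y_i=\psi(S-y_i-y_{i-1})$ under (A), and $y_i$ times this under (M). Stocks that alternate between $\epsilon$ and $1$ are best responses to one another. On an odd ring the alternation must break somewhere, and the break travels as firms adjust.

Downward adjustments are fast. If they were instantaneous, the stocks $z_j$ of every second firm near the break would obey $\dot z_j=z_{j-1}-z_j$ under (A). A front spreads under this equation and eventually cancels itself around the ring. Under (M) the equation is $\dot z_j=z_j(z_{j-1}-z_j)$, a lattice Burgers equation. Its fronts stay narrow, so they lose only an exponentially small amplitude per lap.

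Sampling noise could wear the wave down much sooner. Firm $\star$ prevents this. The ring passes on changes that widen the distance between high and low stocks quickly, and changes that narrow it slowly. The mean-zero fluctuations of firm $\star$ therefore produce a net widening, which outweighs the ring's own noise.

**Assumption 1.** *The sequence $(a_t)$ is nonincreasing, $0<a_t<\min_i 1/(1-\gamma_i)$, $\sum_ta_t=\infty$, and $\sum_ta_t^2\le N$.*

This is the step-size assumption of ZAA with monotonicity added and with $\sum_t a_t^2<\infty$ made quantitative. Any fixed square-summable sequence meets the last condition for all large $N$. Under Assumption 1, their Theorem 1 says that both rules converge almost surely to the equilibrium of $\Gamma_N(\eta)$ for $0<\eta<1$. Our main result is proved in Appendix B.

**THEOREM 1.** *There are absolute constants $\epsilon,\kappa>0$ and $N_0$ such that the following holds for $N=5n\ge N_0$ with $n$ odd. Let $\Gamma_N(e^{-N})$ be played repeatedly from the stocks (1), with step sizes satisfying Assumption 1.*

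1. *If all firms use (M), then with probability at least $1-1/N$,*
$$\operatorname{Gap}(y_t)\ge\kappa\quad\text{and}\quad y_t\in[\kappa,2]^{N+1}\qquad\text{for all }t\le e^{N/100}.$$
2. *If all firms use (A), then with probability at least $1-1/N$,*
$$\operatorname{Gap}(y_t)\le N^{-2}\qquad\text{for all }t\le e^{N/100}\text{ such that }\sum_{s<t}a_s\ge N^{19}.$$

Part 1 covers $a_t=t^{-\theta}$ for every $\theta\in(1/2,1]$, including the choice $1/t$ suggested by ZAA. It also covers $t^{-1/2}$, since the terms after period $e^{N/100}$ can be replaced by $1/t$. With $a_t=t^{-2/3}$, rule (A) needs at most $N^{57}$ periods to bring the gap below $\kappa$, while rule (M) needs more than $e^{N/100}$. If profits are rescaled so that $r_i=1$, the gap in part 1 is still at least an inverse polynomial in $N$.

The theorem is a worst-case asymptotic statement, and we have not optimized its constants. It uses a particular start, correlated demands, small critical ratios and substitution proportions exponentially close to one. Part 2 concerns only this family of games and this start.

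## Appendix A: Marginal Profits

In both appendices, $\epsilon$ is first fixed sufficiently small, and $N$ is then taken sufficiently large. The letter $C$ and the $O(\cdot)$ notation refer to constants depending only on $\epsilon$. Put
$$b:=y_\star-1,\qquad b_i:=b\,I\{i\equiv\iota \bmod N\},\qquad \rho_i:=S-y_i-y_{i-1}-b_i,$$
$$\mathcal B:=\{y:\ \epsilon/16\le y_i\le2\text{ for all ring firms},\ |b|\le\epsilon/16\}.$$

**CLAIM 1.**

1. *In $\Gamma_N(0)$, let $y\in\mathcal B$. Firm $\star$ is at a best response, and it has leftover stock exactly when $J=\star$. For a ring firm, $F_i(y):=P[\bar d_i<y_i]\le p$ and*
$$\gamma_i-F_i(y)=\lambda p\,\phi_i(y),\qquad \frac{\partial g_i}{\partial y_i}(y)=2\lambda\phi_i(y),$$
*where $|\phi_i|\le1/(2\lambda)$ and*
$$\phi_i\ge\psi(\rho_i),\qquad \phi_i=\psi(\rho_i)\ \text{ if }y_i\ge\tfrac34\epsilon,\qquad \phi_i>0\ \text{ if }y_i\le\tfrac18\epsilon.\tag{2}$$
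2. *Couple $\Gamma_N(\eta)$ and $\Gamma_N(0)$ through $d$. At any $y\in\mathcal B$, the probability that some leftover indicator differs between them is at most $CN\eta$. Their gap functions differ by at most $C\eta/p$ everywhere.*

*Proof.* 1. The distribution function of $d_\star$ equals $\gamma_\star$ on $[1/2,1+\epsilon/8)$, which gives the statements about $\star$.

If $J\ne i$, ring firm $i$ has total demand at least $8$, from its own customers or from its predecessor's. If $J=i$, then $\bar d_i=\max(U,Z-y_{i-1})-b_i$. Hence
$$F_i(y)=p\,P[U<y_i+b_i]\,P[Z<S-\rho_i]=p\,P[U<y_i+b_i]\,\big(\tfrac12-\lambda\psi(\rho_i)\big).$$
The assertions follow from this formula and $\partial g_i/\partial y_i=1-F_i/\gamma_i$.

2. At any stocks, a firm's total demands in the two games differ by at most $\eta$ times $20$ plus a sum of at most three variables $|W_j|$. This bound is independent of $d$ and has mean $O(\eta)$. Profits therefore differ by at most $C\eta/p$.

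For $y\in\mathcal B$, the description of total demand in part 1 gives $P[|\bar d_i-y_i|\le x]\le Cx$ in $\Gamma_N(0)$, for every firm and every $x>0$. Condition on $W$ and sum over firms. ∎

## Appendix B: Proof of Theorem 1

Put $\nu:=N^{-4}$, $L:=\log(1/\epsilon)$ and $H:=\lfloor e^{N/100}\rfloor$. Subsection B.1 deduces the theorem from claims about $\Gamma_N(0)$. The later subsections prove those claims.

### B.1. Proof of the two bounds

Consider (M) in $\Gamma_N(0)$. By Claims 3 and 7, with probability $1-O(N^{-2})$, the following hold in every period $t\le H$: the stocks lie in $\mathcal B$, $|b|\le\nu$, ring stocks are at most $S+2\nu$, and some $k$ satisfies $y_{k-1},y_{k+2}\le1/8$. Then
$$\rho_k-\rho_{k+1}+\rho_{k+2}\ge S-y_{k-1}-y_{k+2}-\nu\ge3/4,$$
so some ring firm has $|\rho_i|\ge1/4$.

If $\rho_i\ge1/4$, then by (2) raising $y_i$ by $1/8$ gains at least $\lambda/32$. If $\rho_i\le-1/4$, then $y_i\ge1/4-3\nu$, and lowering $y_i$ by $1/8$ gains at least $\lambda/32$. Thus $\operatorname{Gap}(y_t)\ge\lambda/32$.

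For (A), Claims 3 and 8 show that, with probability $1-O(N^{-2})$, the stocks stay in $\mathcal B$ and the gap is $O(N^{-3})$ whenever $\lambda p\sum_{s<t}a_s\ge N^3$. This inequality holds if $\sum_{s<t}a_s\ge N^{19}$.

Finally let $\eta=e^{-N}$. By Claim 1, the probability that the coupled processes separate within $H$ periods while in $\mathcal B$ is at most $CN\eta H=o(N^{-2})$. Their gap functions differ by $o(N^{-3})$. Both parts of the theorem follow with $\kappa=\lambda/64$. ∎

### B.2. A clock and a comparison principle

Let $h_t:=\lambda pa_t$ and $\tau_t:=\sum_{s<t}h_s$. For $\tau\in[\tau_t,\tau_{t+1})$, write $y(\tau):=y_t$ and $a(\tau):=a_t$. From now on, *time* refers to $\tau$. Note that $a_t\le2$.

Let $t^*$ be the first period with $y_t\notin\mathcal B$. Let $\pi_i:=y_i$ under (M) and $\pi_i:=1$ under (A). For ring firms, define the martingale differences
$$\xi_{i,t}:=a_t\pi_{i,t}\big(F_i(y_t)-I_{i,t}\big)I\{t<t^*\}.$$
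Their conditional variances are at most $4pa_t^2$. For $\tau\in[\tau_t,\tau_{t+1})$, set
$$M_i(\tau):=\sum_{s<t}\xi_{i,s}-(\tau-\tau_t)\pi_{i,t}\phi_i(y_t)I\{t<t^*\}.\tag{3}$$
The last term has absolute value at most $pa_t$.

Let $\zeta_t:=p_\star-I\{J_t=\star\}$. For $t\le t^*$,
$$b_t=\prod_{s<t}(1+a_s\zeta_s)-1\ \text{ under (M)},\qquad b_t=\sum_{s<t}a_s\zeta_s\ \text{ under (A)}.$$
We use these formulas to define $b_t$, and hence $b(\tau)$, for all $t$. In either case $b_t$ is a martingale with $E[b_t^2]\le e^{p_\star N}-1\le2N^{-10}$.

**CLAIM 2.** *Let $x$ be right-continuous on $[s_0,s_1]$, with*
$$x(\tau)=x(s_0)+\int_{s_0}^\tau f(s)\,ds+M(\tau)-M(s_0),$$
*where $f$ is bounded and $M$ has oscillation at most $\omega\le\nu$. Let $w$ be continuously differentiable, with $x(s_0)\le w(s_0)$. If $f\le w'$ whenever $w<x\le w+2\nu$, then $x\le w+\omega$ on $[s_0,s_1]$.*

*Proof.* Suppose $x\le w+2\nu$ on $[s_0,\tau)$. Let $s$ be the supremum of the times $u\le\tau$ with $x(u)\le w(u)$. For each such $u$,
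$$x(\tau)-w(\tau)\le\int_u^\tau(f-w')+\omega.$$
The integrand is nonpositive on $(s,\tau)$, so letting $u\to s$ gives $x(\tau)\le w(\tau)+\omega$.

If $x>w+2\nu$ at some time, apply this at the infimum $\tau$ of such times. Right-continuity gives $x(\tau)\ge w(\tau)+2\nu$, a contradiction. ∎

We call $f$ the *drift* of $x$ and $w$ a *barrier*. Lower barriers are obtained by changing signs.

**CLAIM 3.** *Under either rule, the event*
$$\mathcal E:=\Big\{\sup_t|b_t|\le\nu,\quad \sup_{i,t}\Big|\sum_{s<t}\xi_{i,s}\Big|\le\nu/4\Big\}$$
*has probability $1-O(N^{-2})$. On $\mathcal E$, we have $t^*=\infty$ and $|M_i|\le\nu/2$. Ring stocks are at most $S+2\nu$, change by at most $\nu$ per period, and satisfy*
$$y_i(\tau)=y_i(0)+\int_0^\tau\pi_i\phi_i\,ds+M_i(\tau).\tag{4}$$

*Proof.* By Doob's inequality, $\mathcal E$ fails with probability at most $(2N^{-10}+64pN^2)/\nu^2=O(N^{-2})$.

On $\mathcal E$, (3) gives $|M_i|\le\nu/2$. Before period $t^*$, each unprojected step of a ring firm has size at most $\nu/2+2p\le\nu$. The projection in (A) is therefore inactive, and (4) holds up to and including time $\tau_{t^*}$.

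By (2), the drift is negative when $y_i>S+\nu$ and positive when $y_i\le\epsilon/8$. Claim 2 gives $\epsilon/8-\nu\le y_i\le S+2\nu$ up to and including that time. Hence $t^*=\infty$. ∎

### B.3. One step of the wave

Subsections B.3–B.6 concern rule (M). For every *integer* $i$, define the *deficit* $x_i$ and the *input* $u_i$ by
$$x_i:=\begin{cases}y_i-\epsilon,&i\text{ even},\\ 1-y_i,&i\text{ odd},\end{cases}\qquad u_i:=x_{i-1}-(-1)^ib_i.$$
Because $N$ is odd, the indices $i$ and $i+N$ describe the same firm, once relative to the low level $\epsilon$ and once relative to the high level $1$.

We have $\rho_i=(-1)^i(u_i-x_i)$, and the drift of $x_i$ is $f_i=(-1)^iy_i\phi_i$. Thus (2) gives
$$f_i\le0\qquad\text{if }x_i\ge u_i^+,\tag{5}$$
$$f_i\le-\tfrac12(x_i-u_i)\qquad\text{if }x_i\ge u_i^+\text{ and either $i$ is even or }x_i\le\tfrac12,\tag{6}$$
$$f_i\le(\epsilon+x_i)(u_i-x_i)^+\qquad\text{if $i$ is even and }x_i\ge0.\tag{7}$$

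On $\mathcal E$, (5) and Claim 2 have the following consequence.

> **(F)** Let $w\ge0$ be smooth and nondecreasing on an interval. Suppose $x_{i-1}\le w$ throughout and $x_i\le w$ initially. Then $x_i\le w+2\nu$ throughout. If $i\not\equiv\iota$, then $x_i\le w+\omega$, where $\omega$ is the oscillation of $M_i$ on the interval.

For even $k$, say that the stocks are in *state $(k,\mu)$* if

- (W1) $\sqrt\epsilon\le y_k\le2\sqrt\epsilon$ and $x_{k+1}\le2\sqrt\epsilon$;
- (W2) $x_{k+j}\le\epsilon/\lfloor j/2\rfloor$ for $2\le j\le\mu-k$;
- (W3) $x_{k+N-j}\le1/(10j)$ for $1\le j<k+N-\mu$.

In this state firm $k$ is rising from low to high. The index $\mu$ separates the firms ahead of the wave from those behind it.

**CLAIM 4.** *On $\mathcal E$, suppose the state at time $\sigma$ is $(k,\mu)$, with $2n\le\mu-k\le3n$. Let $\sigma'$ be the first later time at which $y_{k+2}\ge\sqrt\epsilon$. Then $L/3\le\sigma'-\sigma\le3L$, and the state at time $\sigma'$ is $(k+2,\mu)$. Throughout $[\sigma,\sigma']$,*
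$$y_{k-1},\,y_{k+2}\le\tfrac18,\qquad x_{k+j}\le\epsilon/2\quad(n\le j\le4n).\tag{8}$$

*Proof.* We use nothing about the $b_i$ except $|b_i|\le\nu$, so we may take $k=0$ and $\sigma=0$. All estimates below are on $[0,\bar s]$, where $\bar s:=\min(\sigma',3L)$.

*Ahead of the wave.* We have $y_2\le\sqrt\epsilon+\nu$, so $x_2\le\sqrt\epsilon$. By (F), $x_3\le2\sqrt\epsilon$. We prove by induction on $j\ge2$ that, for indices up to $\mu$,
$$x_{2j},\,x_{2j+1}\le\epsilon/(j-1).\tag{9}$$
The bound on $x_3$ when $j=2$, or the induction hypothesis when $j\ge3$, gives $u_{2j}-\epsilon/j\le12\sqrt\epsilon/j^2$. Let
$$w(s):=\frac\epsilon j+\frac{24\epsilon^{3/2}s}{j^2}.$$
For $s\le3L$ and small $\epsilon$, this is at most $\epsilon/j+\epsilon/(2j^2)$. Hence $\epsilon+x_{2j}\le2\epsilon$ whenever $x_{2j}\le w+2\nu$, and (7) shows that $w$ is a barrier. So $x_{2j}\le w+\nu$, and (F) gives $x_{2j+1}\le w+3\nu$. Since $3\nu\le\epsilon/(2j^2)$, this proves (9). In particular, $x_\mu\le1/(20N)$.

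*Behind the wave.* Let $w_j(s):=1/(10(j+s/4))$. Then $w_j'\ge-\frac12(w_j-w_{j+1})$ for $j\ge1$, and $x_\mu\le w_{N-\mu}$. Apply (6) and Claim 2 successively to $x_{\mu+1},\dots,x_{N-1}$. Each application adds at most $\nu$ for the input and $\nu$ for the noise. This gives
$$x_{N-j}(s)\le\frac1{10(j+s/4)}+2N\nu\qquad(1\le j<N-\mu).\tag{10}$$
For $s\ge12$, the right side is at most $1/(10(j+2))$. The estimates so far also give (8) on $[0,\bar s]$.

*Firm 2 lags behind firm 0.* By (10), $\rho_0\ge0.89-y_0$. The drift of $y_0$ is therefore at least $0.34y_0$ while $y_0\le0.55$. In this range, exponentials of rate $1/3$ starting at or above $\sqrt\epsilon$ serve as lower barriers. If $s_1$ is the first time at which $y_0\ge1/L$, it follows that $\min(s_1,\bar s)\le3L/2$.

Up to that time, (F) gives $u_2\le2/L$. By (7),
$$y_2(s)\le2\epsilon e^{3s/L}+\nu\le200\epsilon<\sqrt\epsilon.$$
Hence $s_1<\bar s$. Whenever $y_2\ge\epsilon$, its drift is at most $y_2$. Thus $y_2(s_1+s)\le200\epsilon e^{1.1s}+\nu$, which is below $\sqrt\epsilon$ for $s\le L/3$. We conclude that
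$$\bar s\ge s_1+L/3.$$

*Firms 0 and 1 settle.* Let $s_2:=s_1+3\log(0.55L)$ and $s_3:=s_2+16$. For small $\epsilon$, we have $s_2\ge40$ and $s_3\le s_1+L/3$.

The lower barrier for $y_0$ gives $x_N(s_2)=1-y_0(s_2)\le0.46$. From time $s_2$ on, (10) gives $u_N\le0.01$. By (6), $0.01+0.46e^{-(s-s_2)/2}$ is a barrier for $x_N$. So $x_N\le0.019$ from time $s_2+8$ on. In turn, $0.02+2e^{-(s-s_2-8)/2}$ is a barrier for $x_{N+1}$, whose index is even. Therefore
$$x_N\le1/20,\qquad x_{N+1}\le1/10\qquad\text{on }[s_3,\bar s].\tag{11}$$

*Firm 2 rises.* On $[s_3,\bar s]$, (11) gives $\rho_2\ge0.8$. Hence $y_2(s_3+s)\ge(\epsilon/16)e^{s/2}-\nu$. It follows that $\bar s\le s_3+L+7<3L$, so $\bar s=\sigma'$.

At time $\sigma'$, the bounds on $y_2$ and $x_3$ give (W1) for the state $(2,\mu)$. Inequality (9) gives (W2), and (10) and (11) give (W3). ∎

### B.4. Firms far from the wave

Claim 4 moves $k$ but leaves $\mu$ fixed. To advance $\mu$, we need sharper bounds far from the wave. Divide the integers into *arcs*
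$$A_m:=\{mn+1,\dots,(m+1)n\}.$$
An index congruent to $\iota$ modulo $N$ is always the first index of its arc. The next claim says that a small deficit lasts for a long time, and that a small input takes effect quickly.

**CLAIM 5.** *On $\mathcal E$, suppose all deficits in an arc are at most $\epsilon/2$ during a time interval. Let $\omega$ be the largest oscillation of the $M_i$ on that interval, and let $\delta\ge0$.*

1. *Suppose the interval has length at most $4nL$ and all deficits in the arc are initially at most $\delta$. Then the last deficit in the arc is at most $\delta+n\omega+e^{-n/4}$ throughout.*
2. *Suppose the interval has length $4n$ and the input to the first index of the arc is at most $\delta$ throughout. Then, at the end, all deficits in the arc are at most $\delta+n\omega+e^{-n/4}$.*

*Proof.* Measure time $s$ from the start of the interval.

1. Let $i_0$ be the first even index of the arc, and let $w_j(s):=\delta+2^{-j}e^{2\epsilon s}$. We claim that, within the arc,
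$$x_{i_0+2j},\ x_{i_0+2j+1}\le w_j+2j\omega.$$
This is clear for $j=0$. Since $w_j'=2\epsilon(w_{j-1}-w_j)$, the induction step follows from (7) and Claim 2 for the even index, and from (F) for the odd index. The last index of the arc has $(n-3)/2\le j\le n/2$. Finally, $2^{-(n-3)/2}e^{8\epsilon Ln}\le e^{-n/4}$.

2. Let $w_j(s):=\delta+2^je^{-s/4}$, so that $w_j'=-\frac12(w_j-w_{j-1})$. The first input is at most $w_0$. By (6), Claim 2 and induction, the $j$th deficit in the arc is at most $w_j+j\omega$. Now use $2^ne^{-n}\le e^{-n/4}$. ∎

### B.5. The outside firm offsets the noise

Put $\sigma_0:=0$. For even $k\ge0$, let $\sigma_{k+2}$ be the first time in $[\sigma_k+L/3,\sigma_k+3L]$ at which $y_{k+2}\ge\sqrt\epsilon$, or the right endpoint if there is none. These are bounded stopping times, defined on every sample path.

*Epoch* $m$ is the union $[T_m,T_{m+1}]$ of the intervals $[\sigma_k,\sigma_{k+2}]$ with $mn\le k<(m+1)n$. Its length lies between $nL/7$ and $2nL$. *Lap* $\ell$ consists of epochs $5\ell,\dots,5\ell+4$, and it starts at time $\theta_\ell:=T_{5\ell}$. Let $R$ be the first $\ell$ with $\theta_\ell>\tau_H$. Then $R\le H$.

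Put $D:=nL/8$. The two intervals
$$[\theta_\ell,\ \theta_\ell+4n],\qquad[\theta_\ell+D,\ \theta_\ell+D+4n]\tag{12}$$
lie in epoch $5\ell$. Let $Q_\ell$ be the sum of the oscillations of $b$ on them. Let $\Omega_\ell$ be the largest oscillation of the $M_i$ during lap $\ell$. Define
$$B_\ell:=(-1)^\ell b(\theta_\ell),\qquad G_\ell:=\Big((-1)^\ell\big(b(\theta_\ell+D)-b(\theta_\ell)\big)\Big)^+,\qquad\beta_\ell:=Q_\ell-G_\ell-B_\ell.$$
By construction,
$$-(-1)^\ell b\le\beta_\ell\quad\text{throughout at least one of the intervals (12).}\tag{13}$$

**CLAIM 6.** *With probability $1-O(N^{-2})$, the event $\mathcal E$ occurs and*
$$\sum_{\ell_1\le\ell<\ell_2}(\beta_\ell+3N\Omega_\ell)\le CN^{-2}\qquad\text{for all }0\le\ell_1\le\ell_2\le R.$$

*Proof.* Write $X_\ell:=Q_\ell+3N\Omega_\ell-G_\ell$, so that the summand is $X_\ell-B_\ell$.

*The terms $B_\ell$.* By optional sampling, the variables
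$$B_{2j}+B_{2j+1}=b(\theta_{2j})-b(\theta_{2j+1})$$
are martingale differences of total variance at most $2N^{-10}$. Outside an event of probability $2N^{-2}$, all their partial sums have absolute value at most $\nu$. On $\mathcal E$, every sum of consecutive $B_\ell$ then has absolute value at most $4\nu$.

*Irregular laps.* Call lap $\ell$ *regular* if
$$|b(\theta_\ell)|\le\nu\qquad\text{and}\qquad a(\theta_\ell+10nL)\ge a(\theta_\ell)/2.$$
Whether a lap is regular is known at its start. Every lap has length at least $5nL/7$. So, on $\mathcal E$, an irregular lap satisfies $a(\theta_{\ell+14})<a(\theta_\ell)/2$.

A lap $\ell\le R-2$ is completed within $H$ periods, which forces $a(\theta_\ell)\ge1/H$. There are thus $O(\log H)=O(N)$ irregular laps before lap $R$. On $\mathcal E$ each has $X_\ell\le CN\nu$, so together they contribute at most $CN^{-2}$.

*The mean in a regular lap.* Condition on the history at the start of a regular lap $\ell$, and write $E_\ell$ for the conditional expectation. Put $\bar a:=a(\theta_\ell)$ and $V:=p_\star\bar a/(\lambda p)$. For an interval $K$, let
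$$v(K):=p_\star\sum_{t:\ \tau_{t+1}\in K}a_t^2.$$
Let $K_\ell:=(\theta_\ell,\theta_\ell+10nL]$. Its closure contains the lap. Since $a_t^2=a_th_t/(\lambda p)$ and $h_t\le2\lambda p$, regularity gives
$$|K|V/3\le v(K)\le2|K|V\qquad\text{for }K\subset K_\ell\text{ of length }|K|\ge1.\tag{14}$$

The remaining $\zeta_t$ are independent and centered, with variance $p_\star(1-p_\star)$. Also $v(K_\ell)\le N^{-10}$, so $E_\ell[(1+b)^2]\le2$ at each time in $K_\ell$. Doob's $L^2$ inequality, applied to $b$ and to the martingales in (3), gives
$$E_\ell[Q_\ell^2]\le C_0^2\,nV,\qquad E_\ell[(3N\Omega_\ell)^2]\le CN^3\frac p{p_\star}v(K_\ell)\le \frac{C\,nV}{N}.\tag{15}$$
Here $C_0$ is a numerical constant that does not depend on $\epsilon$. The last term of (3) is covered because $(p\bar a)^2\le(p/p_\star)v(K_\ell)$.

To bound $E_\ell[G_\ell]$ from below, take products and sums over the periods that end in $(\theta_\ell,\theta_\ell+D]$, and write
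$$\prod_t(1+a_t\zeta_t)-1=Y+Y',\qquad Y:=\sum_ta_t\zeta_t.$$
Let $v_0:=E_\ell[Y^2]$. By (14), $v_0\ge DV/4\ge\bar a^2$, and also $v_0\le N^{-10}$. Independence gives
$$E_\ell[Y^4]\le3v_0^2+\bar a^2v_0\le4v_0^2,\qquad E_\ell[(Y')^2]\le e^{v_0}-1-v_0\le v_0^2.$$
By Hölder's inequality, $E_\ell|Y|\ge v_0^{3/2}/(E_\ell[Y^4])^{1/2}\ge\sqrt{v_0}/2$. Hence $E_\ell|Y+Y'|\ge\sqrt{v_0}/3$.

The increment $b(\theta_\ell+D)-b(\theta_\ell)$ equals $(1+b(\theta_\ell))(Y+Y')$ and has conditional mean zero. Therefore
$$E_\ell[G_\ell]\ge(1-\nu)\sqrt{v_0}/6\ge\sqrt{nLV}/40.$$
Together with (15), this yields
$$E_\ell[X_\ell]\le\sqrt{nV}\Big(C_0+CN^{-1/2}-\sqrt L/40\Big)\le0,$$
provided $L\ge(80C_0)^2$ and $N$ is large.

*Fluctuations over regular laps.* By (14), (15) and $E_\ell[G_\ell^2]\le Cv(K_\ell)$, a regular lap has $E_\ell[X_\ell^2]\le Cv(K_\ell)$. Each time belongs to at most $15$ of the intervals $K_\ell$, so $\sum_\ell v(K_\ell)\le15N^{-10}$.

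The variable $X_\ell$ is known at time $\theta_{\ell+1}$. Thus the terms $(X_\ell-E_\ell[X_\ell])I\{\ell\text{ is regular}\}$ are martingale differences of total variance at most $CN^{-10}$. Outside an event of probability $O(N^{-2})$, all their partial sums have absolute value at most $\nu$. The regular laps in any range then contribute at most $2\nu$ to $\sum X_\ell$. Adding the three contributions proves the claim. ∎

### B.6. Persistence of the wave

**CLAIM 7.** *On the event of Claim 6, at every time up to $\tau_H$ there is an index $k$ with $y_{k-1},y_{k+2}\le1/8$.*

*Proof.* Let $\omega_m$ be the largest oscillation of the $M_i$ in epoch $m$, with $\omega_{-1}:=0$. Let $\hat\beta_m:=\beta_\ell$ if $m=5\ell$, and $\hat\beta_m:=0$ if $5$ does not divide $m$. Define
$$\delta_0:=0,\qquad\delta_{m+1}:=(\delta_m+\hat\beta_m)^++n\omega_{m-1}+2n\omega_m+2e^{-n/4}.\tag{16}$$

Unroll (16) back to the last step at which the positive part vanished, or to the start if there is none. After collecting the coefficients of each $\omega_m$, a complete lap contributes at most $\beta_\ell+3N\Omega_\ell+10e^{-n/4}$. The terms left over at the two ends contribute $O(N\nu)$, since $|\hat\beta_m|\le7\nu$ and $\omega_m\le\nu$. Claim 6 and $He^{-n/4}\le e^{-N/25}$ now give
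$$\delta_m\le CN^{-2}\qquad(m\le5R).\tag{17}$$

We prove two statements by induction on $m\le5R$.

- (a) At time $T_m$ the state is $(k,(m+3)n)$, where $k$ is the least even integer with $k\ge mn$.
- (b) At some time in epoch $m-1$ (at time $0$ if $m=0$), all deficits in $A_{m+2}$ are at most $\delta_m$.

For $m=0$, both follow from (1), since $y_0=\sqrt\epsilon$ and $x_1=\dots=x_{N-1}=0$.

Assume they hold up to some $m<5R$. Claim 4 applies to each step of epoch $m$ with $\mu=(m+3)n$, and its times $\sigma'$ coincide with the $\sigma_{k+2}$. By (8), all deficits in $A_{m+2}\cup A_{m+3}$ are at most $\epsilon/2$ during this epoch. If $m\ge1$, the same held for $A_{m+2}$ in the preceding epoch. So (b) and part 1 of Claim 5 give
$$x_{(m+3)n}\le\delta_m+n(\omega_{m-1}+\omega_m)+e^{-n/4}\qquad\text{throughout epoch }m.\tag{18}$$

If $5$ does not divide $m$, the input to $A_{m+3}$ is $x_{(m+3)n}$. If $m=5\ell$, the first index of $A_{m+3}$ is $\iota+\ell N$. Since $\iota$ is even and $N$ is odd, the input is then $x_{(m+3)n}-(-1)^\ell b$.

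Apply part 2 of Claim 5 to $A_{m+3}$. In the first case use any interval of length $4n$ in the epoch. In the second case use the interval supplied by (13). Claim 5 is pathwise, so this interval may be chosen with hindsight. By (16) and (18), we obtain (b) for $m+1$.

Apply part 2 once more, on the last $4n$ units of the epoch, now using only $|b|\le\nu$. By (17) and (18), all deficits in $A_{m+3}$ are at most $CN^{-2}\le\epsilon/N$ at time $T_{m+1}$. They therefore satisfy (W2), and $\mu$ can be advanced to $(m+4)n$. This proves (a) for $m+1$.

Thus (8) holds at every step up to time $\theta_R>\tau_H$. ∎

### B.7. The additive rule

**CLAIM 8.** *Under (A), on $\mathcal E$, we have $\operatorname{Gap}(y(\tau))\le CN^{-3}$ for all $\tau\ge N^3$.*

*Proof.* Let $z_i:=y_i-M_i$, which is continuous and piecewise linear by (4). Put $\hat\rho_i:=S-z_i-z_{i-1}$ and $\psi_i:=\psi(\hat\rho_i)$. As long as all $z_i\ge7\epsilon/8$, (2) gives
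$$\dot z_i=\psi_i+\chi_i,\qquad|\chi_i|\le C\nu.\tag{19}$$

At an index maximizing $|z_i-S/2|$, we have $(z_i-S/2)\psi_i\le0$. This maximum starts at $(1-\epsilon)/2$ and grows at rate at most $C\nu$. Hence $z_i\ge\epsilon-C/N$, and (19) remains valid, up to time $N^3$.

Because $N$ is odd, every vector $w$ indexed by the ring satisfies
$$2w_i=\sum_{j=0}^{N-1}(-1)^j(w_{i-j}+w_{i-j-1}).\tag{20}$$
By Cauchy–Schwarz, $\sum_i(w_i+w_{i-1})^2\ge4\|w\|^2/N^2$.

Let $\Phi:=\frac12\sum_i\hat\rho_i\psi_i$, so that $\|\hat\rho\|^2\le2\Phi\le\|\psi\|^2$. While (19) holds,
$$\dot\Phi\le-\tfrac12\sum_i(\psi_i+\psi_{i-1})^2+2\|\psi\|\,\|\chi\|\le-\frac{\|\psi\|^2}{N^2}+N^2\|\chi\|^2\le-\frac{2\Phi}{N^2}+CN^{-5}.$$
Only two of the $\hat\rho_i$ are nonzero initially, so $\Phi(0)\le C$. Hence $\|\hat\rho\|^2\le CN^{-3}$ from time $N^3$ on, for as long as (19) holds. Applying (20) to $w_i=z_i-S/2$ gives $|z_i-S/2|\le C/N$ at these times. Therefore (19) holds forever.

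For $\tau\ge N^3$, it follows that $|\rho_i|\le CN^{-3/2}$. By (2) and concavity, $y_i+\rho_i$ is a best response of ring firm $i$, and moving there gains at most $2\lambda\rho_i\psi(\rho_i)\le CN^{-3}$. Firm $\star$ is already at a best response. ∎

## References

Anagnostides, I., I. Panageas, N. Patris, T. Sandholm. 2026. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.

Burnetas, A. N., C. E. Smith. 2000. Adaptive ordering and pricing for perishable products. *Operations Research* **48**(3) 436–443.

Cai, Y., G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. 2024. Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631.

Henkin, G. M., V. M. Polterovich. 1991. Schumpeterian dynamics as a non-linear wave theory. *Journal of Mathematical Economics* **20**(6) 551–590.

Horikawa, Y., H. Kitajima. 2009. Duration of transient oscillations in ring networks of unidirectionally coupled neurons. *Physica D* **238**(2) 216–225.

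Huh, W. T., P. Rusmevichientong. 2009. A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research* **34**(1) 103–123.

Jordan, M. I., T. Lin, Z. Zhou. 2023. Adaptive, doubly optimal no-regret learning in strongly monotone and exp-concave games with gradient feedback. arXiv:2310.14085.

Lazarsfeld, J., A. Barakat, G. Piliouras, A. Varvitsiotis, A. Wibisono. 2026. When and why is optimistic multiplicative weights slow? The geometry of energy dissipation. arXiv:2605.13242.

Lippman, S. A., K. F. McCardle. 1997. The competitive newsboy. *Operations Research* **45**(1) 54–65.

Netessine, S., N. Rudi. 2003. Centralized and competitive inventory models with demand substitution. *Operations Research* **51**(2) 329–335.

Parlar, M. 1988. Game theoretic analysis of the substitutable product inventory problem with random demands. *Naval Research Logistics* **35**(3) 397–409.

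Zeinalzadeh, A., A. Alptekinoğlu, G. Arslan. Distribution-free learning in inventory competition. Working paper, University of Hawaii at Mānoa and Southern Methodist University.
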